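# A Short Proof of Convergence for Gaussian Process Learning of Interaction Laws in Multispecies Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Kulick and Tang state a convergence rate for Gaussian process estimators of the interaction kernels in a two-species particle system. Their printed rate $M^{-\gamma/(2\gamma+1)}$ is false in general, and appears to be a misprint for $M^{-\gamma/(2\gamma+2)}$. We prove the corrected theorem under their hypotheses, for every sample size, with explicit constants and a better dependence on the confidence level. The proof takes about a page. It replaces concentration inequalities for random vectors and operators by Markov's inequality, applied to independent blocks of trajectories. The same argument proves the printed rate in every case where it is true, and we characterize those cases.

## 1 Introduction

Collective motion in a mixed population is often modelled by pairwise forces that depend on distance and on species. Fitting such a model means recovering several functions of one variable from velocities, each of which mixes many values of those functions.

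Feng, Kulick and Tang [4] do this with Gaussian process (GP) priors. Their main convergence result [4, Theorem 4.6] concerns the posterior mean $\hat\phi$ computed from $M$ independent trajectories. It assumes coercivity and a source condition of order $0<\gamma\le\frac12$. It asserts that regularization $\lambda\asymp M^{-1/(2\gamma+1)}$ gives, for all $M$ and all $\delta\in(0,1)$,

$$
\mathbb P\Big(\|\hat\phi-\phi\|\le C\log(8/\delta)\,M^{-\frac{\gamma}{2\gamma+1}}\Big)\ge1-\delta. \tag{1.1}
$$

**This cannot be proved as printed:** Section 5 gives a counterexample. The last step of the proof in [4] substitutes this $\lambda$ into a term of order $1/(\lambda\sqrt M)$, which then does not tend to zero. The substitution works with $2\gamma+2$ in place of $2\gamma+1$. That is also the exponent in the single-species theorem [3] which [4] generalizes.

**Our contributions.**

- We give an elementary proof of the theorem with exponent $2\gamma+2$ (Theorem 4.7). It improves $\log(8/\delta)$ to its square root. Coercivity is needed only if the four regularization parameters differ.
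- We prove (1.1) whenever it is true, by giving a necessary and sufficient condition (Theorem 4.8).
- We show that (1.1) fails for the Matérn prior used in [4], and that a factor $1/d$ in its stated constant must also be dropped (Section 5).

The main idea is that adding trajectories can only decrease the posterior covariance. The quantity we need to control can therefore be bounded using any one block of the data. Markov's inequality makes each block good with constant probability, so $k$ independent blocks all fail with probability at most $e^{-k}$.

### Relevant Works

The closest short proof we know is that of Smale and Zhou [11]. They obtain the exponent $\gamma/(2\gamma+2)$ for scalar regression from a Bennett inequality for Hilbert-space-valued variables. We keep their comparison with the population ridge solution and remove the need for that inequality. The proof in [4] applies such an inequality twice, and also uses an explicit representer theorem and the Hanson–Wright inequality.

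Blanchard and Mücke [1] use operator concentration to obtain the minimax exponent $\gamma/(2\gamma+1+1/\beta)$ for eigenvalue decay $j^{-\beta}$. The corrected exponent is its limit as $\beta\downarrow1$. Mourtada and Rosasco [10] avoid concentration by using exchangeability, and our factor $1+\eta$ already appears in their work. Their bounds concern the prediction error and hold in expectation.

Raising confidence through independent blocks is the median-of-means idea; see [6] for regression. There the estimator is modified, whereas our blocks occur only in the analysis, as in Gross's golfing scheme [5]. We know of no earlier statement of Lemma 4.5.

The equivalence of GP and ridge estimators is classical [7]. Variance lower bounds related to Theorem 4.8(b) appear in [8]. For coercivity see [9, 12]. Our verification of it uses conditional independence, as in [12], and a projection argument familiar from maximal correlation [2].

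**Notations and Preliminaries.** We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. A vector is also regarded as an operator with domain $\mathbb R$. We write $\preceq$ for the order on self-adjoint operators. If $H$ is positive and invertible, then

$$
0\preceq D\preceq tH^{-1}\quad\Longrightarrow\quad \|H^{1/2}D^{1/2}\|^2=\|H^{1/2}DH^{1/2}\|\le t. \tag{1.2}
$$

**Organization of the paper.** Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 gives the counterexample, and Section 6 concludes. Appendix A checks the operator identities, Appendix B proves the main theorem, and Appendix C treats the printed exponent.

## 2 Model Setup and Problem Formulation

There are $N=N_1+N_2$ agents in $\mathbb R^d$, and $\mathcal I_p$ indexes the $N_p$ agents of species $p$. For $\varphi=(\varphi^{pq})_{p,q=1}^2$ and $X=(x_1,\dots,x_N)$, put $r_{ij}=\|x_j-x_i\|$ and

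$$
[\mathcal F_\varphi(X)]_i=\frac1N\sum_{q=1}^2\sum_{j\in\mathcal I_q}\varphi^{pq}(r_{ij})(x_j-x_i),\qquad i\in\mathcal I_p. \tag{2.1}
$$

The dynamics are $\dot X=\mathcal F_\phi(X)$ for a fixed unknown $\phi$. We observe $M$ trajectories with i.i.d. initial conditions at times $0=t_1<\dots<t_L$, together with the noisy velocities

$$
Z^{(m,l)}=\mathcal F_\phi(X^{(m)}(t_l))+\sigma\epsilon^{(m,l)}.
$$

The stacked vector $\epsilon$ is standard Gaussian and independent of the trajectories. Set $n=MLN$.

## 3 Methodology

Let $K^{pq}$ be Mercer kernels on $[0,R]$, and let $\mathcal H$ be the orthogonal sum of their four reproducing kernel Hilbert spaces. Fix numbers $\lambda^{pq}>0$. The method of [4] assigns independent priors

$$
\phi^{pq}\sim\mathcal{GP}\Big(0,\frac{\sigma^2K^{pq}}{n\lambda^{pq}}\Big) \tag{3.1}
$$

and conditions on the velocities, treating the positions as fixed. By Proposition 4.4, the posterior mean is

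$$
\hat\phi=\operatorname*{arg\,min}_{\varphi\in\mathcal H}\ \frac1n\sum_{m,l}\big\|\mathcal F_\varphi(X^{(m)}(t_l))-Z^{(m,l)}\big\|^2+\sum_{p,q}\lambda^{pq}\|\varphi^{pq}\|^2. \tag{3.2}
$$

When $\sigma=0$, we take (3.2) as the definition of $\hat\phi$. Errors are measured in the norm of $\mathcal H$.

## 4 Learning theory

### 4.1 Connection with inverse problem

We keep the standing assumptions of [4].

**Assumption 4.1.** The true kernel $\phi$ belongs to $\mathcal H$, and the observed distances lie in $[0,R]$.

Put $\kappa^2=\max_{p,q}\sup_rK^{pq}(r,r)>0$, $b=\kappa R$ and $\|\phi\|_\infty=\max_{p,q}\|\phi^{pq}\|_\infty$. Define maps from $\mathcal H$ into Euclidean spaces by

$$
S_m\varphi=\frac1{\sqrt{LN}}\big(\mathcal F_\varphi(X^{(m)}(t_l))\big)_{l\le L},\qquad A_M\varphi=\frac1{\sqrt M}(S_m\varphi)_{m\le M}.
$$

The operators $T_m=S_m^*S_m$ are positive and i.i.d. Let

$$
B_M=A_M^*A_M=\frac1M\sum_{m=1}^MT_m,\qquad B=\mathbb ET_1.
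$$

This is the operator $B$ of [4].

Let $\rho^{pq}$ be the law of $r_{ij}(t_l)$, averaged over $l$ and over the $n_{pq}$ pairs $(i,j)\in\mathcal I_p\times\mathcal I_q$ with $i\ne j$. It is zero if there are no such pairs. Write $|f|_{pq}^2=\int f(r)^2r^2\,d\rho^{pq}(r)$.

**Lemma 4.2.** We have $\operatorname{Tr}T_m\le b^2$. Moreover, for every $\varphi\in\mathcal H$,

$$
\|B^{1/2}\varphi\|\le R\|\varphi\|_\infty,\qquad \|B^{1/2}\varphi\|^2\le\sum_{p,q}|\varphi^{pq}|_{pq}^2. \tag{4.1}
$$

**Definition 4.3.** The system is *coercive* if there is $c_{\min}>0$ such that

$$
\|B^{1/2}\varphi\|^2\ge c_{\min}\sum_{p,q}|\varphi^{pq}|_{pq}^2\qquad\text{for all }\varphi\in\mathcal H.
$$

By (4.1), $c_{\min}\le1$ unless $B=0$.

### 4.2 Connection with kernel ridge regression

Let $\Lambda$ multiply the component $pq$ by $\lambda^{pq}$, and put

$$
\lambda=\min_{p,q}\lambda^{pq},\quad \bar\lambda=\max_{p,q}\lambda^{pq},\quad G_M=(B_M+\Lambda)^{-1},\quad G=(B+\Lambda)^{-1},\quad \eta=\frac{b^2}{M\lambda}.
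$$

Both $G_M$ and $G$ have norm at most $1/\lambda$.

**Proposition 4.4.** For $\sigma>0$, the posterior under (3.1) has mean $\hat\phi$ and covariance form $\sigma^2G_M/n$. For every $\sigma\ge0$,

$$
\hat\phi-\phi=-G_M\Lambda\phi+W,\qquad W=\frac{\sigma}{\sqrt n}\,G_MA_M^*\epsilon. \tag{4.2}
$$

Lemma 4.2 and Proposition 4.4 are proved in Appendix A.

### 4.3 Non-asymptotic analysis of reconstruction error

From now on assume the source condition $\phi=B^\gamma g$, with $g\in\mathcal H$ and $0<\gamma\le\frac12$. If the $\lambda^{pq}$ are all equal, set $Q=\|g\|$. Otherwise assume coercivity and set $Q=(\bar\lambda/\lambda)\,c_{\min}^{-\gamma}\|g\|$.

**Analysis of sample error.** The randomness of the trajectories enters the main theorem through one lemma.

**Lemma 4.5 (One good block).** Let $U$ be a deterministic bounded operator into $\mathcal H$, for example a vector, and let $k\ge1$ be an integer. With probability at least $1-e^{-k}$,

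$$
\|G_M^{1/2}BU\|_{HS}^2\le11k(1+\eta)\,\|B^{1/2}U\|_{HS}^2.
$$

**Analysis of approximation error.** We apply the lemma to $v=G\Lambda\phi$, the difference between $\phi$ and the population ridge solution.

**Lemma 4.6.** We have

$$
\|\Lambda^{1/2}v\|^2+\|B^{1/2}v\|^2\le Q^2\lambda^{2\gamma+1},\qquad \|B^{1/2}v\|\le R\|\phi\|_\infty.
$$

**Theorem 4.7 (Convergence rate of reconstruction error).** For every $M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\|\hat\phi-\phi\|\le\sqrt{12\log(8/\delta)}\left(Q\lambda^\gamma+\frac{\kappa R^2\|\phi\|_\infty+\kappa R\sigma/\sqrt{LN}}{\lambda\sqrt M}\right). \tag{4.3}
$$

Thus any choice $\lambda^{pq}\asymp M^{-1/(2\gamma+2)}$ gives the rate $M^{-\gamma/(2\gamma+2)}$. In particular, for $\lambda^{pq}=M^{-1/(2\gamma+2)}$,

$$
\|\hat\phi-\phi\|\le11\max\Big\{\kappa R^2\|\phi\|_\infty,\ \frac{\kappa R\sigma}{\sqrt{LN}},\ \|g\|\Big\}\sqrt{\log(8/\delta)}\;M^{-\frac{\gamma}{2\gamma+2}}. \tag{4.4}
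$$

Up to absolute factors, the constant in [4] is the maximum in (4.4), with its first entry divided by $\sqrt{c_{\min}}$ and its second by $d$. It is derived there for a common value of the $\lambda^{pq}$. Inequality (4.4) shows that the factor $1/\sqrt{c_{\min}}$ is unnecessary, and Section 5 shows that the factor $1/d$ is incorrect.

Whether the printed exponent holds is decided by $V=\operatorname{Tr}(GBG)$.

**Theorem 4.8 (Exact range of the printed rate).**

(a) For every $M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\|\hat\phi-\phi\|\le15(1+\sqrt\eta)\log(8/\delta)\left(Q\lambda^\gamma+\sigma\sqrt{\frac{1+\lambda V}{n\lambda}}\right).
$$

(b) If $\lambda V\ge1$, then $\|\hat\phi-\phi\|^2\ge\sigma^2V/(8n)$ with probability at least $(1-16\eta)/24$.

(c) Let $\lambda^{pq}\asymp M^{-1/(2\gamma+1)}$. Then (1.1) holds with some $C$ independent of $M$ and $\delta$ if and only if $\sigma=0$ or $\sup_M\lambda V<\infty$.

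For example, (1.1) holds when $\mathcal H$ is finite-dimensional, because $\lambda V\le\operatorname{Tr}(G^{1/2}BG^{1/2})\le\dim\mathcal H$. The results of this subsection are proved in Appendices B and C.

## 5 A Counterexample

Let $N_1,N_2\ge2$, $\sigma>0$ and $\phi=0$. Then the agents do not move, and the source condition holds with $g=0$. Draw the positions independently and uniformly from a unit segment in $\mathbb R^d$. We may take $R=1$, and each $\rho^{pq}$ has density $2(1-r)$.

Let each $K^{pq}$ be a Matérn kernel of smoothness $3/2$. Its Hilbert space is the Sobolev space $H^2(0,1)$, with an equivalent norm [13, Chapter 10].

**Proposition 5.1.** This system is coercive. For every $0<\gamma\le\frac12$, with $\lambda^{pq}=M^{-1/(2\gamma+1)}$, statement (1.1) fails for every constant $C$.

*Proof.* **Coercivity.** Let $x,y$ be two independent positions, and put $h=\varphi^{pq}(\|y-x\|)(y-x)$. By antisymmetry, $h$ is centered, and $\mathbb E[h\mid x]$ and $\mathbb E[h\mid y]$ have equal $L^2$ norms. These are the projections of $h$ onto two orthogonal subspaces: the centered functions of $x$ and the centered functions of $y$. Each therefore has squared norm at most $\frac12\mathbb E\|h\|^2$, so

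$$
\mathbb E\big\|h-\mathbb E[h\mid x]\big\|^2\ge\tfrac12|\varphi^{pq}|_{pq}^2.
$$

Given $x_i$, the terms of (2.1) are independent, so their conditional variances add. Averaging over $i$ gives

$$
\|B^{1/2}\varphi\|^2\ge\sum_{p,q}\frac{n_{pq}}{2N^3}\,|\varphi^{pq}|_{pq}^2.
$$

**Eigenvalues.** Place $j$ disjoint rescaled copies of a smooth bump, each of width $1/(2j)$, in $[\frac14,\frac34]$. Regard their span as a subspace of the component $11$ of $\mathcal H$. On this span,

$$
\|f\|^2\le c_1j^4\|f\|_{L^2}^2,\qquad \langle f,Bf\rangle\ge c_2\|f\|_{L^2}^2,
$$

with $c_1,c_2>0$ independent of $j$. By the min–max principle, the eigenvalues of $B$ satisfy $\mu_j\ge(c_2/c_1)j^{-4}$.

**Failure of the rate.** Here

$$
\lambda V=\sum_j\frac{\lambda\mu_j}{(\lambda+\mu_j)^2}.
$$

Each interval $(2^{-i-1},2^{-i}]$ with $i\ge0$ contains $\lambda=M^{-1/(2\gamma+1)}$ for some $M$. For that $M$, every eigenvalue in the interval contributes at least $2/9$ to the sum. If $\sup_M\lambda V$ were finite, only $O(i)$ eigenvalues would exceed $2^{-i}$. This contradicts the lower bound on $\mu_j$, so Theorem 4.8(c) applies. ∎

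In this example $A_M^*$ annihilates the noise orthogonal to the segment. The error is thus almost surely nonzero, and its law does not depend on $d$. The constant stated in [4] tends to zero as $d\to\infty$. Hence its factor $1/d$ cannot be kept with an absolute implied constant, whichever exponent is used.

## 6 Conclusion and Future Work

The corrected convergence theorem follows from a variance computation and Markov's inequality. When the regularization parameters are equal, the probabilistic argument uses only Gaussian noise and i.i.d. positive operators of bounded trace. It therefore also applies to more species and to other linear observation models. Our results concern deterministic priors, and we leave open the case of hyperparameters trained on the same data.

## Appendix A. Operator-theoretical framework

*Proof of Lemma 4.2.* By the reproducing property, the rank-one map $\varphi\mapsto\varphi^{pq}(r_{ij})(x_j-x_i)$ has Hilbert–Schmidt norm at most $b$. Its value at $\varphi$ has length at most $R\|\varphi\|_\infty$. Since (2.1) averages $N$ such maps, $\|S_m\|_{HS}\le b$ and $\|S_m\varphi\|\le R\|\varphi\|_\infty$. This gives the first two claims. Jensen's inequality applied to (2.1) gives

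$$
\|B^{1/2}\varphi\|^2=\mathbb E\|S_1\varphi\|^2\le\sum_{p,q}\frac{n_{pq}}{N^2}|\varphi^{pq}|_{pq}^2,
$$

and $n_{pq}\le N^2$. ∎

*Proof of Proposition 4.4.* Put $\tau=\sigma/\sqrt n$ and $y=Z/\sqrt n=A_M\phi+\tau\epsilon$. The normal equation of (3.2) gives $\hat\phi=G_MA_M^*y$. Since $I-G_MB_M=G_M\Lambda$, this proves (4.2).

Let $f,f'\in\mathcal H$ represent finite linear combinations of point evaluations. The prior covariance of these functionals is $\tau^2\langle f,\Lambda^{-1}f'\rangle$. Finite-dimensional Gaussian conditioning gives the posterior mean $Py$ and the covariance form $\tau^2(I-PA_M)\Lambda^{-1}$, where

$$
P=\Lambda^{-1}A_M^*(A_M\Lambda^{-1}A_M^*+I)^{-1}.
$$

Multiplying out shows that $(B_M+\Lambda)P=A_M^*$. Thus $P=G_MA_M^*$, and the mean and covariance are $\hat\phi$ and $\tau^2G_M$. ∎

## Appendix B. Finite sample analysis of reconstruction error

*Proof of Lemma 4.5.* Put $s^2=\|B^{1/2}U\|_{HS}^2$. For a nonempty set $J$ of trajectories, let $B_J=|J|^{-1}\sum_{m\in J}T_m$. Independence and $T_1^2\preceq b^2T_1$ give

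$$
\mathbb E\|(B_J-B)U\|_{HS}^2\le\frac{\mathbb E\|T_1U\|_{HS}^2}{|J|}\le\frac{b^2s^2}{|J|}. \tag{B.1}
$$

If $k>M$, the lemma holds surely, since $\|G_M^{1/2}BU\|_{HS}^2\le b^2s^2/\lambda=M\eta s^2$.

Otherwise choose $k$ disjoint blocks $J$, each of size $\lfloor M/k\rfloor\ge M/(2k)$. Every block satisfies $B_J\preceq2kB_M\preceq2kG_M^{-1}$. Writing $B=B_J+(B-B_J)$ and using (1.2), we obtain for every block

$$
\|G_M^{1/2}BU\|_{HS}^2\le\xi_J:=4k\|B_J^{1/2}U\|_{HS}^2+\frac2\lambda\|(B-B_J)U\|_{HS}^2.
$$

The $\xi_J$ are independent, and $\mathbb E\xi_J\le4k(1+\eta)s^2$ by (B.1). By Markov's inequality, each exceeds $11k(1+\eta)s^2$ with probability at most $4/11<1/e$. All $k$ do so with probability at most $e^{-k}$. ∎

*Proof of Lemma 4.6.* The vector $v$ minimizes $\|B^{1/2}h\|^2+\|\Lambda^{1/2}(h-\phi)\|^2$ over $h\in\mathcal H$. Comparison with $h=\phi$ gives $\|B^{1/2}v\|\le\|B^{1/2}\phi\|\le R\|\phi\|_\infty$.

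Let $D^2=\|\Lambda^{1/2}v\|^2+\|B^{1/2}v\|^2$. Since $(B+\Lambda)v=\Lambda\phi$,

$$
\begin{aligned}
D^2=\langle g,B^\gamma\Lambda v\rangle
&\le\|g\|\,\|\Lambda v\|^{1-2\gamma}\|B^{1/2}\Lambda v\|^{2\gamma}\\
&\le Q\lambda\,\|v\|^{1-2\gamma}\|B^{1/2}v\|^{2\gamma}\\
&\le Q\lambda^{\gamma+1/2}D.
\end{aligned}
$$

The first inequality follows from Cauchy–Schwarz and Hölder's inequality in an eigenbasis of $B$. The second is an equality if $\Lambda=\lambda I$. Otherwise it follows from $\|\Lambda v\|\le\bar\lambda\|v\|$ and, by (4.1) and coercivity,

$$
\|B^{1/2}\Lambda v\|^2\le\bar\lambda^2\sum_{p,q}|v^{pq}|_{pq}^2\le\bar\lambda^2c_{\min}^{-1}\|B^{1/2}v\|^2.
$$

The third uses $\|v\|\le D/\sqrt\lambda$ and $\|B^{1/2}v\|\le D$. Hence $D\le Q\lambda^{\gamma+1/2}$. ∎

*Proof of Theorem 4.7.* Fix an integer $k\ge1$. We bound the two terms of (4.2).

For the first, use $\Lambda\phi=\Lambda v+Bv$, together with (1.2) and Lemma 4.5 for $U=v$. With probability at least $1-e^{-k}$,

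$$
\begin{aligned}
\|G_M\Lambda\phi\|
&\le\lambda^{-1/2}\Big(\|\Lambda^{1/2}v\|+\sqrt{11k(1+\eta)}\,\|B^{1/2}v\|\Big)\\
&\le\sqrt{12k}\,\Big(Q\lambda^\gamma+\frac{b\,\|B^{1/2}v\|}{\lambda\sqrt M}\Big).
\end{aligned} \tag{B.2}
$$

The second line uses $\sqrt{1+\eta}\le1+\sqrt\eta$, Cauchy–Schwarz and Lemma 4.6.

For the noise term, put $V_M=\|A_MG_M\|_{HS}^2$ and condition on the trajectories. By diagonalization, $\|W\|^2=\sigma^2V_M\chi/n$, where $\chi$ is a convex combination of squares of standard normal variables. If $z$ is standard normal, convexity gives $\mathbb Ee^{\chi/4}\le\mathbb Ee^{z^2/4}=\sqrt2$. Markov's inequality then yields

$$
\mathbb P\big(\|W\|^2>6k\sigma^2V_M/n\big)\le\sqrt2\,e^{-3k/2}\le e^{-k}. \tag{B.3}
$$

Now insert $\|B^{1/2}v\|\le R\|\phi\|_\infty$ and $V_M\le b^2/\lambda^2$, and take $k=\lceil\log(2/\delta)\rceil\le\log(8/\delta)$. This proves (4.3).

For $\lambda=M^{-1/(2\gamma+2)}$, both $\lambda^\gamma$ and $1/(\lambda\sqrt M)$ equal $M^{-\gamma/(2\gamma+2)}$. Since $3\sqrt{12}<11$, (4.4) follows. ∎

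## Appendix C. The printed exponent

*Proof of Theorem 4.8.* We compare $V_M$ with $V$ through

$$
Y=\|A_MG\|_{HS}^2=\sum_{m=1}^M\frac1M\|S_mG\|_{HS}^2.
$$

This is a sum of independent variables in $[0,\eta/\lambda]$, and $\mathbb EY=V$. We also use $\|A_MG_M^{1/2}\|\le1$, which follows from $B_M\preceq G_M^{-1}$.

**(a)** From $(B+\Lambda)G=I$ and $G_M\Lambda=I-G_MB_M$ we get

$$
A_MG_M=A_MG_MBG+(I-A_MG_MA_M^*)A_MG.
$$

Since $0\preceq A_MG_MA_M^*\preceq I$,

$$
\sqrt{V_M}\le\|G_M^{1/2}BG\|_{HS}+\sqrt Y.
$$

Lemma 4.5 with $U=G$ bounds the first term by $\sqrt{11k(1+\eta)V}$, with probability at least $1-e^{-k}$.

For the second term, $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^{\lambda Y/\eta}\le e^{2\lambda V/\eta}$. Hence $Y\le2V+k\eta/\lambda$ with probability at least $1-e^{-k}$.

On both events, Cauchy–Schwarz and $(\sqrt{11}+\sqrt2)^2+1<24$ give

$$
V_M\le24k(1+\sqrt\eta)^2(V+1/\lambda).
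$$

Insert this into (B.3), and insert $\|B^{1/2}v\|\le Q\lambda^{\gamma+1/2}$ into (B.2). With probability at least $1-4e^{-k}$,

$$
\|\hat\phi-\phi\|\le12k(1+\sqrt\eta)\left(Q\lambda^\gamma+\sigma\sqrt{\frac{1+\lambda V}{n\lambda}}\right).
$$

Take $k=\lceil\log(4/\delta)\rceil\le\frac54\log(8/\delta)$.

**(b)** The identity $G-G_M=G_M(B_M-B)G$, the bound $\|A_MG_M\|\le\lambda^{-1/2}$ and (B.1) give

$$
\mathbb E\big(\sqrt{V_M}-\sqrt Y\big)^2\le\lambda^{-1}\mathbb E\|(B_M-B)G\|_{HS}^2\le\eta V.
$$

Since $\lambda V\ge1$, we also have

$$
\mathbb E\big(\sqrt Y-\sqrt V\big)^2\le\operatorname{Var}(Y)/V\le\eta/\lambda\le\eta V.
$$

Thus $\mathbb E(\sqrt{V_M}-\sqrt V)^2\le4\eta V$. By Markov's inequality, $V_M\ge V/4$ with probability at least $1-16\eta$.

Condition on the trajectories. The variable $\chi$ of Appendix B has $\mathbb E\chi=1$ and $\mathbb E\chi^2\le3$. Therefore

$$
\tfrac12\le\mathbb E\big[\chi\mathbf 1_{\{\chi\ge1/2\}}\big]\le\sqrt{3\,\mathbb P(\chi\ge\tfrac12)},
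$$

so $\|W\|^2\ge\sigma^2V_M/(2n)$ with conditional probability at least $1/12$.

For any fixed $u$, one of $u+W$ and $u-W$ has norm at least $\|W\|$. Since $W$ is symmetric, (4.2) shows that $\|\hat\phi-\phi\|^2\ge\sigma^2V_M/(2n)$ with conditional probability at least $1/24$. This proves (b).

**(c)** For these parameters, $Q$ is bounded, $\eta\to0$, and

$$
\lambda^\gamma\asymp(M\lambda)^{-1/2}\asymp M^{-\gamma/(2\gamma+1)}.
$$

Sufficiency follows from (a).

Conversely, suppose that $\sigma>0$ and that $\lambda V\to\infty$ along a subsequence. By (b), there is a fixed $c>0$ such that, for all large $M$ in that subsequence,

$$
\mathbb P\Big(\|\hat\phi-\phi\|\ge c\sqrt{\lambda V}\,M^{-\frac{\gamma}{2\gamma+1}}\Big)\ge\frac1{25}.
$$

This contradicts (1.1) at $\delta=1/30$, whatever the constant $C$. ∎
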